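# Knapsack with weight-based group fairness: a $c^{3/2}$ algorithm and a matching lower bound for pure dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the Knapsack Problem with Group Fairness when the fairness bounds apply to the weight packed from each class, as spending bounds for districts do in participatory budgeting. The dynamic program of Malaguti, Paronuzzi and Santini is quadratic in the capacity $c$, whereas Bellman's algorithm for the plain knapsack problem is linear. We show that the right exponent for pure dynamic programming is $3/2$. (A dynamic program is pure if it combines the profits only by maxima and sums, in a pattern that does not depend on them.) We solve instances with $n$ items, $\ell$ classes and arbitrary profits in $O(nc+c^{3/2}\sqrt{n\ell})$ operations. We then prove, with no complexity assumption, that no pure dynamic program takes $\mathrm{poly}(n)\,c^{3/2-\varepsilon}$ operations for any $\varepsilon>0$, even with lower bounds only or with upper bounds only. For classes nested in a fixed number $d$ of levels, the optimal exponent of pure dynamic programming is $2-2^{-d}$. Finally, for one level and total profit polynomial in $c$, an algorithm that is not pure achieves an exponent below $3/2$.

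**Keywords** Knapsack problems · Fairness · Dynamic programming · Tropical circuits · Lower bounds

## 1 Introduction

This paper determines how the cost of dynamic programming (DP) grows with the capacity when a knapsack must be shared fairly among classes of items. An instance of the 0–1 Knapsack Problem (KP) consists of $n$ items with profits $p_j$ and weights $w_j$, and a capacity $c$. In the KP with Group Fairness (KPGF) of Patel et al. [16], the items form $\ell$ disjoint classes, and the contribution of each class is bounded from below and from above. Malaguti et al. [15] measure this contribution by an arbitrary resource and give the first exact methods. We consider the case in which the resource is the weight, and call it the W-KPGF.

The W-KPGF is the model used in [15] for the participatory budget of Barcelona. There, the items are projects, the weights are costs, and every district is guaranteed a minimum expenditure. In such an application the capacity is a sum of money and is much larger than the number of items. The dependence of the running time on $c$ is therefore the main concern.

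Bellman's algorithm [3] solves the KP in $O(nc)$ operations. The method of [15] lists the best packing of each class for each weight, and then selects one packing per class by solving a Multiple-Choice Knapsack Problem (MCKP). For the W-KPGF its resource coordinate is redundant, and it takes $O(nc+\ell c^2)$ operations. The second factor $c$ appears hard to avoid, because a DP seems to need both the total weight and the weight of the current class in its state. We ask whether this is so: *what power of the capacity does fairness really cost?*

We answer this question exactly for *pure* DP. A pure DP may use the weights and bounds in any way to set up its recursion, but the recursion itself only takes maxima and sums and does not depend on the profits. Bellman's algorithm is pure, and so is the DP analysed in [15]. We also treat hierarchies of classes, such as neighbourhoods inside districts. Table 1 summarises the results.

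**Table 1** Exponent of $c$ for pure DP, ignoring factors polynomial in $n$

| Weight bounds on | Merging class tables | New algorithm | New lower bound |
|---|---|---|---|
| One level of classes (W-KPGF) | $2$ | $3/2$ | $3/2$ |
| Two nested levels | $2$ | $7/4$ | $7/4$ |
| $d$ nested levels, $d$ fixed | $2$ | $2-2^{-d}$ | $2-2^{-d}$ |

Section 2 discusses earlier work. Section 3 presents the algorithms. Proposition 3.2 solves the W-KPGF in $O(nc+c^{3/2}\sqrt{n\ell})$ operations, and the Barcelona model, which has lower bounds only, in $O(nc+c^{3/2}\sqrt n)$. Proposition 3.3 covers hierarchies, and Proposition 3.4 goes below $3/2$ with an algorithm that is not pure, for polynomially bounded profits. Section 4 contains the matching lower bound for pure DP (Proposition 4.1), which is our main technical contribution. Section 5 concludes.

## 2 Literature review

Patel et al. [16] show that feasibility of the W-KPGF is $\mathcal{NP}$-hard, and they give approximation algorithms that may violate constraints. Malaguti et al. [15] prove that the KPGF can be solved in pseudopolynomial time. Jain et al. [8] study participatory budgeting with upper limits on the spending of groups of projects. For nested groups, they merge tables indexed by profit, at a cost quadratic in the table length. We relate our results to two further lines of work: faster merging of DP tables (Sect. 2.1) and lower bounds for DP (Sect. 2.2).

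### 2.1 Algorithms that avoid a quadratic merge

Merging two tables is a $(\max,+)$-convolution. Alman and Vassilevska Williams [1] recently showed that sequences of length $N$ with polynomially bounded integer entries can be convolved in $O(N^\rho)$ time for a constant $\rho<2$. The smallest exponent we know of is about $1.96$; it is attained by a randomised algorithm of Zhou, quoted in [5, Lemma H.2]. Used inside the method of [15], these algorithms replace $\ell c^2$ by roughly $\ell c^\rho$. To our knowledge, this is the best previous dependence on $c$ for the W-KPGF with large profits.

The MCKP algorithms of Pawlewicz [17] and Vaughn [19] are at least quadratic in the range of weights within a class, which here can be of order $c$. Methods based on bounded monotone convolution, such as [4], have running times that grow with the profits.

For some knapsack problems on trees, merges can be avoided by passing the current table into each subproblem. This idea is due to Johnson and Niemi [10]. Kumabe et al. [14] extend it to constraints recognised by tree automata with a bounded number of states and transitions, and obtain algorithms linear in $c$. A weight bound needs up to $c$ states, so their result does not apply. We combine their idea with a square-root decomposition of the table.

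### 2.2 Lower bounds for dynamic programming

Pure DP is modelled by tropical circuits; see Jerrum and Snir [9] and Jukna [11]. Korhonen [13] and Kluk and Nederlof [12] prove lower bounds in this model for graph problems. De Colnet [6] proves a bound exponential in $\sqrt n$ for representing one knapsack inequality, with large coefficients, in a related circuit model. We know of no earlier lower bound superlinear in $c$ for the W-KPGF with few items.

Our proof uses the exchange argument common to these works. It also uses the fact that random residues have small Fourier coefficients (see, e.g., [2]). Following a heavy path, and choosing a random partition after the circuit is fixed, are ideas that appear in the work of Raz [18] on multilinear formulas. We prove the versions that we need.

## 3 Dynamic programming algorithms

Let $J=\{1,\dots,n\}$ be partitioned into non-empty classes $J_1,\dots,J_\ell$, and let $n_k=|J_k|$. Weights and capacity are positive integers, and profits are non-negative integers. For $S\subseteq J$, write $w(S)$ and $p(S)$ for its weight and profit. Given integers $0\le\underline h_k\le\bar h_k\le c$, the W-KPGF is

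$$
\max\bigl\{p(S):\ S\subseteq J,\ \ w(S)\le c,\ \ \underline h_k\le w(S\cap J_k)\le\bar h_k\ \ \forall k\bigr\}. \tag{1}
$$

We count arithmetic operations at unit cost, and $[a,b]$ denotes a possibly empty interval of integers.

A *table* is a function $F:[0,c]\to\mathbb Z\cup\{-\infty\}$, read as $-\infty$ at negative arguments. The table $F|_I$ equals $F$ on $I$ and $-\infty$ elsewhere. Convolution of tables is the associative operation

$$
(F\star f)(y)=\max_{0\le x\le y}\{F(x)+f(y-x)\},\qquad y\in[0,c].
$$

Its neutral element $F_0$ has value $0$ at $0$ and $-\infty$ elsewhere.

Let $f_k(W)$ be the largest profit of a subset of $J_k$ of weight exactly $W$. The optimum of (1) is the largest entry of $F_\ell$, where

$$
F_k=F_{k-1}\star\bigl(f_k|_{[\underline h_k,\bar h_k]}\bigr). \tag{2}
$$

Without the restriction to $[\underline h_k,\bar h_k]$, this step would be cheap. Number the items of the class $1,\dots,n_k$, start from any table $G_0=F$, and apply Bellman's recursion

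$$
G_j(y)=\max\{G_{j-1}(y),\ G_{j-1}(y-w_j)+p_j\}. \tag{3}
$$

This gives $G_{n_k}=F\star f_k$ in $O(n_kc)$ operations. However, (3) forgets the weight $x$ at which the class was entered, so it cannot check the bounds on $y-x$.

### 3.1 Block decomposition

We remember $x$ only to precision $s$. This is enough unless the weight of the class is within $s$ of one of its bounds, and there are only $O(s)$ such weights.

**Lemma 3.1** *Let $F,f$ be tables, and let $0\le L\le U\le c$ and $1\le s\le c+1$ be integers. For each multiple $a$ of $s$ in $[0,c]$, put*

$$
I_a=[a,\,a+s-1],\qquad K_a=[a+s-1+L,\ a+U].
$$

*Put also $E=[L,U]\setminus[L+s-1,\,U-s+1]$. Then, entry by entry,*

$$
F\star\bigl(f|_{[L,U]}\bigr)=\max\Bigl\{F\star(f|_E),\ \max_a\,\bigl((F|_{I_a})\star f\bigr)\big|_{K_a}\Bigr\}. \tag{4}
$$

*Proof* At $y$, both sides are maxima of terms $F(x)+f(y-x)$. The left side uses the terms with $y-x\in[L,U]$. If $x\in I_a$ and $y\in K_a$, then $L\le y-x\le U$. Hence every term on the right occurs on the left.

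Conversely, take a term on the left with $y-x\notin E$, and let $x\in I_a$. From $L+s-1\le y-x\le U-s+1$ we get $y\in K_a$, so the term occurs on the right. □

There are $O(c/s)$ blocks $I_a$, and $E$ is a union of two intervals with fewer than $s$ elements each.

**Proposition 3.2** *Let $b_k=\bar h_k$ if $\bar h_k<c$, and $b_k=\underline h_k$ otherwise. Let $B=\sum_kb_k$. A pure DP solves the W-KPGF in $O(nc+c\sqrt{nB})$ operations. In particular, $O(nc+c^{3/2}\sqrt{n\ell})$ operations always suffice, and $O(nc+c^{3/2}\sqrt n)$ suffice if the classes have lower bounds only.*

*Proof* We evaluate (2) through (4), with $F=F_{k-1}$, $f=f_k$ and $[L,U]=[\underline h_k,\bar h_k]$. Computing $f_k$ takes $O(n_kc)$ operations, and computing $F\star(f_k|_E)$ from the definition takes $O(cs)$. For the remaining terms, let $G_{a,j}$ be the tables of (3) started from $F|_{I_a}$. They equal $-\infty$ below $a$.

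If $\bar h_k<c$, we compute $G_{a,j}$ only on $[a,a+\bar h_k]$. This takes $O(n_k(b_k+1))$ operations per block.

If $\bar h_k=c$, then $K_a\cap[0,c]=[t_a,c]$, where $t_a=a+s-1+\underline h_k$. We compute $G_{a,j}$ only on $[a,t_a-1]$, and keep the other entries of all blocks in the single table $R_j=\max_aG_{a,j}|_{[t_a,c]}$. The table $R_0$ is a restriction of $F$, and $R_{n_k}$ is the table required by (4). By (3),

$$
R_j(y)=\max\Bigl\{R_{j-1}(y),\ \ R_{j-1}(y-w_j)+p_j,\ \max_{a:\ a\le y-w_j<t_a\le y}G_{a,j-1}(y-w_j)+p_j\Bigr\}.
$$

Each stored entry of $G_{a,j-1}$ appears in the last term for at most one $y$. One item therefore costs $O(c+(c/s)(s+b_k))$ operations.

In both cases class $k$ costs $O(n_kc+n_kc(b_k+1)/s+cs)$ operations. With

$$
s=\min\bigl\{c+1,\ \lceil\sqrt{n_k(b_k+1)}\,\rceil\bigr\}
$$

this is $O(n_kc+c\sqrt{n_kb_k})$. The Cauchy–Schwarz inequality gives $\sum_k\sqrt{n_kb_k}\le\sqrt{nB}$. All operations on table entries are maxima and sums chosen independently of the profits.

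Finally, $B\le\ell c$. With lower bounds only, $B\le c$ unless the instance is infeasible. □

The term $c^{3/2}\sqrt{n\ell}$ is the geometric mean of $nc$ and $\ell c^2$. The new bound is thus never worse than $O(nc+\ell c^2)$, and it is better whenever $n=o(\ell c)$. An optimal packing is recovered in $O(nc)$ further operations by backtracking through (2) and through the computation of each $f_k$.

The table computations remain valid for zero weights and negative profits. We can therefore index the tables by profit and store negated weights. This solves the KPGF with bounds on the *profit* of each class in $O(nP+P^{3/2}\sqrt{n\ell})$ operations, where $P\ge1$ is an integer upper bound on the optimum.

### 3.2 Nested classes

A *hierarchy of depth $d$* consists of $d$ partitions of $J$, called levels $1,\dots,d$, each of which refines the next. Every class $v$ of every level has an item set $J_v$ and bounds $\underline h_v\le w(S\cap J_v)\le\bar h_v$. The *children* of $v$ are the classes of the preceding level that it contains. We regard $J$ as a class of level $d+1$, the *root*, constrained only by the capacity. The W-KPGF is the case $d=1$.

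**Proposition 3.3** *For every fixed $d\ge1$, a pure DP solves the knapsack problem with weight bounds on a hierarchy of depth $d$ in $O(n\,c^{2-2^{-d}})$ operations.*

*Proof* Let $f_v(W)$ be the largest profit of a subset of $J_v$ of weight $W$ that respects the bounds of all classes strictly below $v$. Let $g_v=f_v|_{[\underline h_v,\bar h_v]}$. We show by induction on the level $i\le d$ of $v$ that the map $F\mapsto F\star g_v$ can be evaluated in $O(|J_v|\,c^{2-2^{-i}})$ operations.

The map $F\mapsto F\star f_v$ can be evaluated in $T=O(|J_v|\,c^{2-2^{1-i}})$ operations. For $i=1$ we use (3). For $i>1$, the table $f_v$ is the convolution of the tables $g_u$ of the children, so we apply their maps one after another.

One evaluation, at $F_0$, gives $f_v$ itself. Formula (4) then gives $F\star g_v$ in $O(Tc/s+cs)$ operations, and the choice $s=\lceil c^{1-2^{-i}}\rceil$ completes the induction. To solve the problem, apply the maps of the level-$d$ classes in turn to $F_0$. □

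### 3.3 Fast convolution

The block decomposition also improves on the direct use of a fast convolution algorithm.

**Proposition 3.4** *Suppose that $(\max,+)$-convolution of sequences of length $N$, with integer entries of absolute value $N^{O(1)}$, takes $O(N^\rho)$ time, where $1<\rho\le2$. Then W-KPGF instances with $p(J)\le c^{O(1)}$ can be solved in time*

$$
O\bigl(nc+n^{1-1/\rho}\,\ell^{1/\rho}\,c^{2-1/\rho}\bigr).
$$

*Proof* For class $k$, use (4) with $s=\min\{c+1,\lceil(n_kc)^{1/\rho}\rceil\}$. For each block, run (3) once, and convolve the block with $f_k$ on each of the two intervals that form $E$. These convolutions have length at most $s$. Since $s\ge\sqrt c$, their finite entries are $s^{O(1)}$, and $-\infty$ can be simulated by a negative number of that order.

The class costs $O((c/s)(n_kc+s^\rho))=O(n_kc+c(n_kc)^{1-1/\rho})$. Concavity gives $\sum_kn_k^{1-1/\rho}\le n^{1-1/\rho}\ell^{1/\rho}$. □

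We have $2-1/\rho<\rho$ for every $\rho>1$. By [1], the hypothesis holds for some $\rho<2$, which gives an exponent below $3/2$. The next section shows that no pure DP can do this.

## 4 Lower bound for pure dynamic programming

A *tropical circuit* is a directed acyclic graph with one designated output. Its nodes are called gates and its arcs wires. Each source gate holds a variable $p_j$ or a real constant. Every other gate has two incoming wires and computes their maximum or their sum. The *size* is the number of gates.

Fix the weights, classes, bounds and capacity of a feasible instance. A circuit *solves* the instance if it outputs the optimum for every non-negative integer profit vector. A pure DP with $N$ operations gives such a circuit of size $O(N)$. Entries equal to $-\infty$ can be removed beforehand, because their positions do not depend on the profits.

**Proposition 4.1** *Fix $d\ge1$. For every sufficiently large prime $M$, there is a feasible instance with a hierarchy of depth $d$, lower bounds only, $n=O(\log^{d+1}M)$ items and capacity $M\le c\le2nM$, such that every tropical circuit solving it has size*

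$$
\Omega\bigl(M^{2-2^{-d}}/n^{d+1}\bigr).
$$

*The same holds with upper bounds only.*

The size is thus at least $c^{2-2^{-d}}/(\log c)^{O(1)}$. Hence no pure DP takes $\mathrm{poly}(n)\,c^{2-2^{-d}-\varepsilon}$ operations for any $\varepsilon>0$.

For $d=1$, the idea is as follows. We consider packings that fill the knapsack and in which half of the classes are *tight*, meaning within $s\approx\sqrt c$ of their bound. We choose the tight classes after seeing the circuit, so that it cannot treat them all first or all last. It must then process some tight class while it is keeping track of a running total, which costs a factor $c$. If it adds that class gradually, it must also know the partial weight of the class to precision $s$, which costs a further factor $c/s$. If it adds a large part of the class in one step, it must try about $s$ weights for that part. Either way it pays about $c^{3/2}$.

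We give the proof for lower bounds and state the changes for upper bounds at the end. Hidden constants depend only on $d$. Throughout,

$$
\alpha=\frac1{24(d+1)},\qquad m=\lceil128\,\alpha^{-3}\ln M\rceil,\qquad s_i=\lceil M^{1-2^{-i}}\rceil\ \ (0\le i\le d),\qquad s_{d+1}=1 .
$$

We use Hoeffding's inequality [7]: a sum of $m$ independent variables, each confined to an interval of length $\beta$, exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(m\beta^2))$.

### 4.1 Instance construction

**Lemma 4.2** *For every prime $M\ge8/\alpha$ there are $\omega_1,\dots,\omega_m\in[M,2M-1]$ with the following property. If $P\subseteq[1,m]$ and $|P|\ge\alpha m$, then the sum of the $\omega_j$ over a uniformly random subset of $P$ takes any given value with probability at most $2/M$.*

*Proof* Draw the $\omega_j$ independently and uniformly. For $r\in[1,M-1]$, call $j$ *bad for $r$* if $r\omega_j/M$ is at distance less than $\alpha/16$ from an integer. Since $r\omega_j$ is uniform modulo $M$, this has probability at most $\alpha/8+1/M\le\alpha/4$.

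By Hoeffding's inequality, more than $\alpha m/2$ indices are bad for $r$ with probability at most $e^{-\alpha^2m/8}\le1/M$. We can therefore fix the $\omega_j$ so that at most $\alpha m/2$ indices are bad for each $r$.

If $j$ is not bad for $r$, then $|\cos(\pi r\omega_j/M)|\le\cos(\pi\alpha/16)\le e^{-\alpha^2/64}$. The set $P$ contains at least $\alpha m/2$ such indices. By Fourier inversion modulo $M$, the random sum lies in any given residue class with probability at most

$$
\frac1M\sum_{r=0}^{M-1}\prod_{j\in P}\Bigl|\cos\frac{\pi r\omega_j}M\Bigr|\le\frac{1+(M-1)e^{-\alpha^3m/128}}M\le\frac2M .\qquad\square
$$

In our instance, each class of level 1 has $m$ items, of weights $\omega_1,\dots,\omega_m$. Each class of levels $2,\dots,d+1$ has $2m$ children, grouped into $m$ pairs. Thus $n=m(2m)^d$, there are at most $n$ classes, and $w(J)<2nM$. We denote the root by $o$.

We shall choose thresholds $\theta_1,\dots,\theta_{d+1}$. Every class of level $i\le d$ gets the lower bound $\theta_i$, and the capacity is $c=\theta_{d+1}$.

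A *marking* declares one class of each pair *tight* and the other *slack*. The root is always tight. Markings serve only in the analysis and are not part of the instance. Given a marking, the *condition* of a class $v$ of level $i$ is

$$
w(S\cap J_v)\ge\theta_i\quad\text{if $v$ is slack},\qquad
w(S\cap J_v)\in[\theta_i,\theta_i+s_i-1]\quad\text{if $v$ is tight}. \tag{5}
$$

Let $\mathcal N_v$ be the family of subsets of $J_v$ that meet the conditions of all classes strictly below $v$. Let $\mathcal S_v$ consist of the members of $\mathcal N_v$ that also meet the condition of $v$.

We choose the thresholds level by level. Let $W_i$ be the weight of a uniform member of $\mathcal N_v$, for $v$ of level $i$. Its distribution depends on $\theta_1,\dots,\theta_{i-1}$, but neither on $v$ nor on the marking. This is clear for $i=1$. For $i>1$ it follows by induction, because $\mathcal N_v$ is the product of the families $\mathcal S_u$ of $m$ tight and $m$ slack children.

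Let $\mu$ be an integer median of $W_i$. The intervals $[qs_i,qs_i+s_i-1]$ with $0\le q\le\mu/s_i$ cover $[0,\mu]$, and there are at most $3nM/s_i$ of them. One of them therefore contains $W_i$ with probability at least $s_i/(6nM)$. Let $\theta_i\le\mu$ be its left end. For every marking and every class $v$ of level $i$, we obtain

$$
\frac{|\mathcal N_v|}{|\mathcal S_v|}\le
\begin{cases}2&\text{if $v$ is slack},\\ 6nM/s_i&\text{if $v$ is tight}.\end{cases} \tag{6}
$$

In particular, all these families are non-empty.

We call the members of $\mathcal S=\mathcal S_o$ the *test packings* of the marking. They are feasible and have weight exactly $c$, so $c\le2nM$. Applying (6) along a chain of slack classes gives $|\mathcal N_o|\ge2^{m-d}$, and so $|\mathcal S|\ge2^{m-d}/(6nM)>1$. Some test packing is therefore non-empty, which shows that $c\ge M$.

### 4.2 Packings that share a wire

Fix a circuit that solves the instance. We may assume that it has at most $M^2$ gates and that every gate has a path to the output.

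A *parse tree* of a gate is obtained by unfolding the circuit from that gate, keeping one incoming wire at each maximum and both at each sum. It *produces* the multiset of items whose variables lie at its leaves. Unless a gate is named, parse trees start at the output.

Let $X_g$ be the set of items whose variables have a path to gate $g$. A wire $e$ from $g'$ to $g$ partitions $J$ into

$$
X_e=X_{g'},\qquad Z_e=X_g\setminus X_{g'},\qquad Y_e=J\setminus X_g .
$$

We add a formal *output wire*, which leaves the output gate $g'$ and belongs to every parse tree. For it, $X_e=X_{g'}$, $Z_e=J\setminus X_{g'}$ and $Y_e=\emptyset$. A wire is *passive* if it enters a maximum or is the output wire. Given a marking, let $\mathcal S(e)$ be the family of test packings produced by parse trees that use $e$.

**Lemma 4.3** *The following statements hold for every marking.*

*(a) Every parse tree produces a subset of a feasible packing, without repeated items. Every test packing is produced by some parse tree.*

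*(b) If $e$ is passive, then $S\cap Z_e=\emptyset$ for all $S\in\mathcal S(e)$.*

*(c) Let $e$ be a wire, $A\in\{X_e,Y_e,Z_e\}$, and $v$ a tight class of level $i$. The numbers $w(S\cap A\cap J_v)$, for $S\in\mathcal S(e)$, lie in an interval of $s_i$ integers.*

*Proof* (a) The output is the maximum, over all parse trees, of the profit of the produced multiset plus a constant. Replace $p$ by $tp$, divide by $t$ and let $t\to\infty$. This shows that the optimum equals the largest profit of a produced multiset.

Taking $p$ to be a unit vector shows that no item is repeated. Taking $p$ to be the indicator of a produced set shows that this set lies in a feasible packing. Taking $p$ to be the indicator of a test packing $S$ shows that some produced set contains $S$. That set has weight at most $c=w(S)$, so it equals $S$.

(b) Consider a parse tree producing $S$ and an occurrence in it of a wire $e$ from $g'$ to $g$. Split the tree into three parts: the subtree at $g'$, the subtree at the other input of $g$ (empty for a maximum), and the rest.

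Every item of $X_{g'}$ occurs in some parse tree of $g'$, which can be substituted for the first part. Since items are never repeated, no item of $X_{g'}$ occurs in the other two parts. In the same way, no item of $X_g$ occurs in the third part. The three parts therefore produce exactly $S\cap X_e$, $S\cap Z_e$ and $S\cap Y_e$. The same holds for the output wire, with the last two parts empty. This proves (b).

(c) Let $S,S'\in\mathcal S(e)$. Exchanging the corresponding part of their parse trees shows that $S''=(S\setminus A)\cup(S'\cap A)$ is produced. By (a), $w(S'')\le c$, that is, $w(S'\cap A)\le w(S\cap A)$. By symmetry these two weights are equal, which proves (c) for the root.

It follows that $w(S'')=c$. Since $S''$ lies in a feasible packing and weights are positive, $S''$ is itself feasible. For a tight class $v$ of level $i\le d$, we conclude that

$$
w(S\cap A\cap J_v)-w(S'\cap A\cap J_v)=w(S\cap J_v)-w(S''\cap J_v)\le(\theta_i+s_i-1)-\theta_i=s_i-1. \tag{7}
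$$

As $S$ and $S'$ were arbitrary, (c) follows. □

### 4.3 Choice of the tight classes

Given a marking, put $\Lambda_v=J_v$ for a class $v$ of level 1. For a class $v$ of a higher level, let $\Lambda_v$ be the union of the sets $\Lambda_u$ of its slack children. For $A\subseteq J$, define

$$
\lambda_v(A)=\frac{|A\cap\Lambda_v|}{|\Lambda_v|}.
$$

The set $\Lambda_v$ is a union of level-1 classes and depends only on the marks strictly below $v$. Above level 1, it is disjoint from every tight child of $v$, and $\lambda_v$ is the average of $\lambda_u$ over the slack children $u$.

**Lemma 4.4** *There is a marking such that, for every gate $g$ and every class $v$ of level at least 2, the average of $\lambda_u(X_g)$ over the tight children $u$ of $v$ differs from $\lambda_v(X_g)$ by at most $\alpha$.*

*Proof* Mark all pairs independently and uniformly at random. Fix $g$ and $v$, and condition on the marks strictly below the children of $v$. The difference in question is

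$$
\frac1m\sum_{\{u,u'\}}\pm\bigl(\lambda_u(X_g)-\lambda_{u'}(X_g)\bigr),
$$

where the sum runs over the $m$ pairs of children and the signs are independent and uniform. By Hoeffding's inequality, its absolute value exceeds $\alpha$ with probability at most $2e^{-\alpha^2m/2}\le2M^{-64}$. There are at most $nM^2$ choices of $(g,v)$, so a union bound completes the proof. □

We fix such a marking from now on. A wire $e$ *cuts* a class $v$ if $\lambda_v(X_e)\ge\alpha$ and $\lambda_v(Y_e)\ge\alpha$. It *absorbs* $v$ if $\lambda_v(Z_e)\ge\alpha$. We call $e$ *critical* in either of two cases.

- **Type I.** The wire is passive and absorbs the root.
- **Type II.** For some $i\in[0,d]$, there are nested tight classes $v_k$ of levels $k=\max\{i,1\},\dots,d+1$ such that $e$ cuts $v_{i+1},\dots,v_{d+1}$ and, if $i\ge1$, absorbs $v_i$.

**Lemma 4.5** *Every parse tree uses a critical wire.*

*Proof* Assume that the tree uses no wire of type I. Walk down the tree from the output wire to a leaf. At each sum, move to an input $g$ with the larger value of $\lambda_o(X_g)$. Let $e_1,\dots,e_T$ be the wires traversed, and put $A_0=J$ and $A_t=X_{e_t}$. The sets $A_t$ are nested, and

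$$
Z_{e_t}=A_{t-1}\setminus A_t,\qquad Y_{e_t}=J\setminus A_{t-1}.
$$

Write $\lambda_v(t)$ for $\lambda_v(A_t)$; this is non-increasing in $t$.

For $k=d+1,d,\dots,1$, we either find a critical wire or construct nested tight classes $v_{d+1},\dots,v_k$ and indices $1\le a<b\le T$ such that

$$
e_t\text{ cuts }v_k,\dots,v_{d+1}\text{ for all }a<t\le b,\qquad\text{and}\qquad\lambda_{v_k}(a)-\lambda_{v_k}(b)\ge6\alpha k. \tag{8}
$$

*Start.* Let $v_{d+1}=o$. We have $\lambda_o(0)=1$ and $\lambda_o(T)\le1/m\le1/8$. At a sum, $\lambda_o$ keeps at least half of its value. At a passive wire, it loses less than $\alpha\le1/48$.

Let $a$ be the first index with $\lambda_o(a)\le3/4$, and $b$ the first with $\lambda_o(b)\le1/8$. Then $\lambda_o(a)>3/8$ and $\lambda_o(b)>1/16$. Hence every $e_t$ with $a<t\le b$ cuts the root, and $\lambda_o(a)-\lambda_o(b)>1/4=6\alpha(d+1)$.

*Step.* Suppose that (8) holds with $k\ge2$. Apply Lemma 4.4 to $A_a$ and $A_b$. By averaging, some tight child $u$ of $v_k$ satisfies

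$$
\lambda_u(a)-\lambda_u(b)\ge6\alpha k-2\alpha .
$$

If some $e_t$ with $a<t\le b$ absorbs $u$, it is critical of type II with $i=k-1$. Otherwise $\lambda_u$ loses less than $\alpha$ at each of these steps.

Let $a'$ be the first index in $[a,b]$ with $\lambda_u(a')\le1-\alpha$, and $b'$ the last with $\lambda_u(b')\ge\alpha$. Both exist, because the total loss is at least $\alpha$. Either $a'=a$ or $\lambda_u(a')>1-2\alpha$. Likewise, either $b'=b$ or $\lambda_u(b')<2\alpha$. Therefore

$$
\lambda_u(a')-\lambda_u(b')\ge\lambda_u(a)-\lambda_u(b)-4\alpha\ge6\alpha(k-1)>0 .
$$

Thus $a'<b'$, and every $e_t$ with $a'<t\le b'$ cuts $u$. So (8) holds for $k-1$, with $v_{k-1}=u$ and the indices $a',b'$.

*End.* If we reach $k=1$, then $e_b$ is critical of type II with $i=0$. □

### 4.4 Counting the packings at a critical wire

**Lemma 4.6** *Every critical wire $e$ satisfies $|\mathcal S(e)|/|\mathcal S|=O\bigl(n^{d+1}M^{-2+2^{-d}}\bigr)$.*

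*Proof* Let $V$ be a set of classes that contains all ancestors of its members. Let $\mathcal S^V\supseteq\mathcal S$ be the family of subsets of $J$ that meet the conditions (5) of all classes outside $V$. Then

$$
\frac{|\mathcal S^V|}{|\mathcal S|}=\prod_{v\in V}\frac{|\mathcal N_v|}{|\mathcal S_v|}. \tag{9}
$$

To see this, drop the conditions of $V$ one at a time, from the top down. When the turn of $v$ comes, no remaining condition links $J_v$ to the other items. The current family is then a product with factor $\mathcal S_v$, and dropping the condition replaces this factor by $\mathcal N_v$.

In a uniform member of $\mathcal S^V$, the items of the level-1 classes in $V$ are subject to no condition. Each is packed with probability $1/2$, independently of all other items.

If $\lambda_v(A)\ge\alpha$, some level-1 class inside $\Lambda_v$ has at least $\alpha m$ items in $A$. We call the set of these items a *witness* for $(v,A)$. All classes strictly below $v$ that contain the witness are slack.

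*Type I.* Take a witness $R$ for $(o,Z_e)$, and let $V$ consist of the classes containing it. By (6), the ratio (9) is at most $2^d\cdot6nM$. By Lemma 4.3(b), every member of $\mathcal S(e)$ avoids $R$. A uniform member of $\mathcal S^V$ does so with probability at most $2^{-\alpha m}\le M^{-3}$. Hence $|\mathcal S(e)|/|\mathcal S|=O(n/M^2)$.

*Type II.* For $i<k\le d+1$, take witnesses $P_k$ for $(v_k,X_e)$ and $Q_k$ for $(v_k,Y_e)$. If $i\ge1$, also take a witness $R$ for $(v_i,Z_e)$. Let $V$ consist of all classes that contain one of these witnesses. Then $|V|\le2(d+1)^2$, and the tight members of $V$ are exactly the classes $v_k$ of the chain.

By Lemma 4.3(c), every $S\in\mathcal S(e)$ satisfies the following requirements, in which the value and the intervals do not depend on $S$:

- if $i\ge1$, then $w(S\cap Z_e)$ has a prescribed value (witness $R$);
- for $k>i$, $w(S\cap X_e\cap J_{v_k})$ lies in a prescribed interval of $s_k$ integers (witness $P_k$);
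- for $k>i$, $w(S\cap Y_e\cap J_{v_k})$ lies in a prescribed interval of $s_k$ integers (witness $Q_k$).

The first requirement is Lemma 4.3(c) applied to the root.

Draw $S$ uniformly from $\mathcal S^V$. Reveal first the items outside the witnesses, and then the witnesses in the order $R,P_{i+1},Q_{i+1},\dots,P_{d+1},Q_{d+1}$, omitting $R$ if $i=0$. The set of items weighed in each requirement contains its own witness and is disjoint from all later ones. Indeed, $X_e$, $Y_e$ and $Z_e$ are disjoint, and $\Lambda_{v_{k'}}\cap J_{v_k}=\emptyset$ for $k'>k$.

Each requirement is therefore decided when its witness is revealed. By Lemma 4.2, conditionally on everything revealed earlier, it holds with probability at most $2/M$ for $R$, and at most $2s_k/M$ for $P_k$ and for $Q_k$. For $i\ge1$, combining this with (6) and (9) gives

$$
\frac{|\mathcal S(e)|}{|\mathcal S|}\le2^{|V|}\cdot\Bigl(\frac{6nM}{s_i}\cdot\frac2M\Bigr)\prod_{k=i+1}^{d+1}\frac{6nM}{s_k}\Bigl(\frac{2s_k}M\Bigr)^2 .
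$$

For $i=0$ the first bracket is absent, and $s_0=1$. In both cases,

$$
\frac{|\mathcal S(e)|}{|\mathcal S|}=O(n^{d+1})\cdot\frac1{s_i}\prod_{k=i+1}^{d+1}\frac{s_k}M .
$$

Substituting the values of the $s_k$, the exponent of $M$ on the right is

$$
-(1-2^{-i})-\sum_{k=i+1}^{d}2^{-k}-1=-2+2^{-d},
$$

whatever the value of $i$. □

*Proof of Proposition 4.1* By Lemmas 4.3(a) and 4.5, the families $\mathcal S(e)$ of the critical wires cover $\mathcal S$. By Lemma 4.6, there are $\Omega(M^{2-2^{-d}}/n^{d+1})$ critical wires. A circuit with $N$ gates has at most $2N+1$ wires, including the output wire. This proves the statement for lower bounds.

For upper bounds, give each class of level $i\le d$ the upper bound $\theta_i$, and again let $c=\theta_{d+1}$. In (5), require weight at most $\theta_i$ for slack classes, and weight in $[\theta_i-s_i+1,\theta_i]$ for tight ones. To choose $\theta_i$, cover $[\mu,2nM]$ by at most $3nM/s_i$ intervals of $s_i$ integers, starting at $\mu$, and take the right end of the most likely one. Then (6) holds as before. The estimate in (7) becomes $w(S''\cap J_v)-w(S\cap J_v)\le s_i-1$, which again gives Lemma 4.3(c). No other step uses the direction of the bounds. □

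## 5 Conclusions

Bounds on the weight of each class raise the optimal exponent of the capacity in pure DP from $1$ to $3/2$, up to factors polynomial in the number of items. The spending floors of the Barcelona model already cause the whole increase in the worst case. Each further level of nesting halves the remaining distance to $2$. The algorithms are elementary and do not depend on the size of the profits.

The lower bound does not cover methods that inspect the profits, such as branch-and-bound or dominance pruning, and Proposition 3.4 shows that some restriction of this kind is necessary. The best exponent for unrestricted algorithms remains open. We have not run computational experiments. Since the block decomposition uses only Bellman's recursion and short convolutions, a natural next step is to compare it with the solver of [15] on instances with large capacities.
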